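# Can Temporal-Difference Learning Learn a Single Neuron? A Sharp Threshold for Every Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) learning replaces long rollouts by short ones and fills in the missing future with its own prediction. With a fixed linear representation, single transitions suffice to recover a realizable value function. Zhang et al. (2020) extend this guarantee to two-layer neural networks whose representation evolves. Their training time is proportional to a $\chi^2$ divergence, which is exponentially large even for the natural representation of a single neuron.

This raises two questions. *Can the training time be made polynomial? If not, what is the smallest error that can be reached efficiently from segments of $k$ transitions?*

We answer both for on-policy data and a value function that is exactly one saturated sigmoid neuron. For every discount factor $\gamma$ and every $k$, the optimal mean-squared error of efficient statistical query algorithms is $\bar\gamma_k(1-\bar\gamma_k)$, where $\bar\gamma_k=\min\{1/2,\ \gamma^k/(\gamma^k+k(1-\gamma))\}$. A TD algorithm with a data-dependent stopping time attains this error in polynomial time. The lower bound also holds for the exact mean-field TD dynamics, over a superpolynomial time and for every scaling parameter above a constant. During that time, the learned representation is essentially independent of the target.

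## 1 Introduction

TD learning (Sutton, 1988) evaluates a policy from short pieces of experience. For a linear approximator and on-policy data it converges (Tsitsiklis and Van Roy, 1997), and it finds a realizable value function efficiently (Bhandari et al., 2018). With a neural network, one hopes that TD also discovers the features in which the value function is simple.

Zhang et al. (2020) study this question for a wide two-layer network, described by the distribution $\rho_t$ of its parameters. Suppose that the value function $Q^\pi$ is represented by a distribution $\bar\rho$. Their Theorem 4.3 states that

$$\inf_{t\le T}\|Q(\cdot;\rho_t)-Q^\pi\|_{\mathcal D}^2\le\frac{D_{\chi^2}(\bar\rho\,\|\,\rho_0)}{2(1-\gamma)T}+\frac{C_*}{(1-\gamma)\alpha}.\tag{1.1}$$

Here $\rho_0$ is the Gaussian initialization, $\alpha$ is the output scale, and $C_*$ grows with the same divergence.

The simplest representation to learn is a single direction. It corresponds to translating $\rho_0$ by a vector $\theta^*$, and the resulting network is one neuron. The Kullback–Leibler (KL) divergence is then $\|\theta^*\|^2/2$, whereas the $\chi^2$ divergence is $e^{\|\theta^*\|^2}-1$. From unbiased labels, such as complete returns, one neuron is learnable in polynomial time under every input distribution (Kakade et al., 2011). It is therefore natural to seek a version of (1.1) that is polynomial in the KL divergence, at least for one neuron and possibly with $k$-step targets.

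**Contribution.** We determine the error at which such an improvement stops. Define

$$\gamma_k=\frac{\gamma^k}{\gamma^k+k(1-\gamma)},\qquad \bar\gamma_k=\min\{\gamma_k,1/2\},\qquad \mathcal E_k=\bar\gamma_k(1-\bar\gamma_k).\tag{1.2}$$

We prove three results for saturated neurons with values in $[0,1]$.

1. No efficient statistical query (SQ) algorithm that observes $k$-step segments has error below $\mathcal E_k$ (Theorem 4.3).
2. The exact mean-field dynamics of $k$-step TD obeys the same lower bound for a superpolynomial time (Theorem 4.4). Hence the $\chi^2$ divergence in (1.1) cannot be replaced by a polynomial in the KL divergence, the Wasserstein distance, and the dimension.
3. A polynomial-time algorithm, which we call stopped TD, attains $\mathcal E_k$ (Theorem 4.5).

The constant prediction $1/2$ has error at most $1/4$. By (1.2), it is optimal exactly when $\gamma^k\ge k(1-\gamma)$. As $\gamma\to1$, efficient learning therefore begins at $k\approx0.567/(1-\gamma)$, where $0.567\ldots$ solves $y=e^{-y}$. The truncation bias $\gamma^k$ does not give the right threshold, since $\gamma_k<\gamma^k$ for $k\ge2$.

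**Related Work.** Cai et al. (2019) analyze neural TD in the neural tangent kernel regime. Agazzi and Lu (2021) prove convergence in the lazy regime and optimality of mean-field fixed points. Settai et al. (2026) prove that noisy mean-field TD converges when its regularization dominates the motion of the target, and they bound the error of its equilibrium by a KL divergence. Li et al. (2026) show that TD acquires quadratic features in a structured family of environments. Our results limit how far such guarantees can extend.

Computational lower bounds in reinforcement learning have mainly concerned control and exploration (Kane et al., 2022; Golowich et al., 2024; Rohatgi and Foster, 2025). The statistical lower bound of Foster et al. (2022) relies on distribution shift. Our problem involves none of these. As is common in that literature, we hide a latent state behind a random encoding.

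The closest technical work concerns halfspaces with Massart noise. There the noise rate is attainable efficiently (Diakonikolas et al., 2019; Chen et al., 2020) and is optimal for SQ algorithms (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). From these lower bounds and from Daniely (2016), we borrow the idea of writing a truncated periodic function as a polynomial threshold function. The weight $1/(1+|w^\top x|)$ in our algorithm comes from the Perspectron of Chandrasekaran et al. (2024). Those works treat independent labeled examples. Our learner also sees the later states, which explain the bias of each label exactly through the Bellman equation. The new ingredients are a stationary process that hides this bias for $k$ steps (Lemma 5.1) and a matching stopping-time inequality (Lemma 5.6). Our analysis of the mean-field dynamics adapts the one-point monotonicity argument of Zhang et al. (2020).

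**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|f\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}f(x)^2$. For an event $\mathcal A$, we write $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$. The Wasserstein-2 distance is $\mathcal W_2$, and $\odot$ is the coordinatewise product. Matrices and tensors carry the Frobenius norm. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$, $k$, and the accuracy $\varepsilon$. They may change between occurrences.

## 2 Background

### 2.1 Policy Evaluation

A fixed policy $\pi$ turns a Markov decision process into a Markov reward process on state-action pairs, which we call states. We take the state space $\mathcal X$ to be a finite set of unit vectors in $\mathbb R^d$. From a state $x$, the process draws a pair $(r,x')$ with $|r|\le B_r$. For $\gamma\in(0,1)$, the value function $Q^\pi$ is the unique solution of the Bellman equation

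$$Q^\pi(x)=\mathbb E[r+\gamma Q^\pi(x')\mid x].$$

Let $\mathcal D$ be a stationary distribution. A *$k$-step segment* is a trajectory

$$Z=(x_0,r_0,x_1,\dots,r_{k-1},x_k),\qquad x_0\sim\mathcal D.$$

The learner has access to the law of $Z$ and aims to minimize $\|\widehat Q-Q^\pi\|_{\mathcal D}^2$. Zhang et al. (2020) consider $k=1$.

### 2.2 Statistical Queries

An SQ algorithm (Kearns, 1998) with tolerance $\tau_0$ adaptively chooses functions $F$ from segments to $[-1,1]$. For each of them, an oracle returns a number within $\tau_0$ of $\mathbb EF(Z)$. The algorithm may be randomized, may use unlimited computation, and may output any function $\widehat Q$.

The model covers multi-step TD, gradient TD, and fitted value iteration with any architecture, provided that they use the data through averages and tolerate errors $\tau_0$ in those averages. We call an SQ algorithm efficient if the number of queries and $1/\tau_0$ are polynomial.

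## 3 Temporal-Difference Learning

**Parameterization of Q-Function.** We use the activation function proposed by Zhang et al. (2020). For $\theta=(w,b)\in\mathbb R^{d+1}$, let

$$\sigma(x;\theta)=2\tanh(b)\operatorname{sigmoid}(w^\top x),\qquad Q(x;\rho)=\alpha\int\sigma(x;\theta)\,\mathrm d\rho(\theta),\qquad\rho_0=N(0,I).$$

The function $\sigma$ and its first three derivatives in $\theta$ are bounded by an absolute constant.

Let $\xi\sim N(0,1)$, and let $b^*$ solve $2\mathbb E\tanh(b^*+\xi)=1$. The translate $\bar\rho=N((w^*,b^*),I)$ represents the single neuron

$$\int\sigma(x;\theta)\,\mathrm d\bar\rho(\theta)=\psi(w^{*\top}x),\qquad\psi(t)=\mathbb E\operatorname{sigmoid}(t+\xi).\tag{3.1}$$

Note that $\psi(-t)=1-\psi(t)\le2e^{-t}$.

**Mean-Field Limit.** Define the $k$-step residual

$$\delta(Z;f)=f(x_0)-\sum_{j<k}\gamma^jr_j-\gamma^kf(x_k).$$

In the limit of infinite width and vanishing stepsize, $k$-step TD follows the partial differential equation (PDE)

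$$\partial_t\rho_t=-\alpha^{-2}\operatorname{div}\bigl(\rho_t\,g(\cdot;\rho_t)\bigr),\qquad g(\theta;\rho)=-\alpha\,\mathbb E\bigl[\delta(Z;Q(\cdot;\rho))\nabla\sigma(x_0;\theta)\bigr].\tag{3.2}$$

For $k=1$, this is the PDE in (1.1), with the same time scale. Its solution is the law of the particle $\theta_t$ defined by $\dot\theta_t=\alpha^{-2}g(\theta_t;\rho_t)$ and $\theta_0\sim\rho_0$. The vector field is bounded and Lipschitz in both arguments, so the solution exists and is unique.

**Feature Representation.** The representation at time $t$ is described by the kernel $\int\nabla\sigma(x;\theta)^\top\nabla\sigma(x';\theta)\,\mathrm d\rho_t(\theta)$. It is Lipschitz in $\rho_t$ with respect to $\mathcal W_2$.

**Stopped TD.** Given $w\in\mathbb R^d$, let $h_w(x)=1\{w^\top x\ge0\}$ and $h_j=h_w(x_j)$. We stop a segment when its first prediction recurs, that is, at

$$\tau=\min\bigl(\{j\in[k]:h_j=h_0\}\cup\{k\}\bigr).$$

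The update direction is

$$V(w;Z)=k\sum_{j<\tau}\gamma^j\bigl(r_j-(1-\gamma)h_0\bigr)\frac{x_0}{1+|w^\top x_0|}+\gamma^k\sum_{0<j<\tau}j\bigl(r_j-(1-\gamma)h_j\bigr)\frac{x_j}{1+|w^\top x_j|}.$$

Its norm is at most $B=2k^2(B_r+1)$.

> **Algorithm 1 (Stopped TD).** The inputs are a radius $R\ge1$ and an accuracy $\varepsilon\le1$.
>
> 1. Set $w_0=0$, $\eta=\varepsilon/(6B^2)$, and $I=\lceil9R^2B^2/\varepsilon^2\rceil$.
> 2. For $i=0,\dots,I-1$, estimate $\mathbb EV(w_i;Z)$ by a vector $\widehat V_i$ with Euclidean error at most $\varepsilon/(6R)$. Let $w_{i+1}$ be the projection of $w_i+\eta\widehat V_i$ onto the ball of radius $R$.
> 3. Output $\widehat Q=\bar\gamma_k+(1-2\bar\gamma_k)\,I^{-1}\sum_{i<I}h_{w_i}$.

## 4 Main Results

All three theorems concern the following class of problems.

**Assumption 4.1 (Single neuron).** We have $Q^\pi(x)=\psi(w^{*\top}x)$ on $\mathcal X$, where $\|w^*\|\le R$.

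**Assumption 4.2 (Saturation).** We have $|w^{*\top}x|\ge L\ge1$ on $\mathcal X$.

Saturation makes the lower bounds stronger. It is a restriction only for the upper bound.

### 4.1 Lower Bound for Statistical Queries

**Theorem 4.3.** Fix $\gamma\in(0,1)$, $k\ge1$, and $\varepsilon>0$. There are constants $c_0,B_r>0$ with the following property. For every sufficiently large $M$, there is a finite family of Markov reward processes on a common state space that satisfy Assumptions 4.1 and 4.2 with $d,R\le M$ and $L\ge\log M$. Let

$$T_M=\exp\bigl(c_0(\log M/\log\log M)^2\bigr),$$

and draw a member of the family uniformly. For a suitable oracle, every SQ algorithm that makes at most $T_M$ queries of tolerance $1/T_M$ to $k$-step segments satisfies

$$\|\widehat Q-Q^\pi\|_{\mathcal D}^2\ge\mathcal E_k-\varepsilon$$

with probability at least $1-1/T_M$.

The processes in this family mix in $O(1)$ steps. Moreover, the obstruction is computational. To see this, write $f_w=\psi(w^\top\cdot)$ and consider

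$$\mathbb E\bigl[(f_w(x_0)-r_0-\gamma f_w(x_1))\,(f_w-f_{w'})(x_0)\bigr].$$

This quantity vanishes when $w=w^*$, and it is at least $(1-\gamma)\|f_w-Q^\pi\|_{\mathcal D}^2$ when $w'=w^*$. By a covering argument, minimizing over $w$ the maximum over $w'$ of its empirical version learns $Q^\pi$ from polynomially many single transitions.

### 4.2 Lower Bound for PDE Solution

Theorem 4.3 does not apply to (3.2) directly. The PDE uses exact expectations and could amplify a signal far below any polynomial tolerance. The next theorem shows that it does not.

**Theorem 4.4.** There is a constant $\alpha_0$, depending only on $\gamma$, such that the following holds for the family in Theorem 4.3 and every $\alpha\ge\alpha_0$. With probability at least $1-1/T_M$ over the member, the solution of (3.2) satisfies

$$\inf_{t\le T_M}\|Q(\cdot;\rho_t)-Q^\pi\|_{\mathcal D}^2\ge\mathcal E_k-\varepsilon,\qquad\sup_{t\le T_M}\mathcal W_2(\rho_t,\rho_t^0)\le\frac1{\alpha T_M}.$$

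Here $\rho^0_t$ is a curve that does not depend on the member.

By (3.1), every member has $D_{\rm KL}(\bar\rho\,\|\,\rho_0)=\mathcal W_2(\bar\rho,\rho_0)^2/2\le M^2$, while $T_M$ exceeds every polynomial in $M$. Since $\alpha$ may stay constant as $M$ grows, the theorem is not confined to the kernel regime.

### 4.3 Optimality of Stopped TD

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies

$$\|\widehat Q-Q^\pi\|_{\mathcal D}^2\le\mathcal E_k+\varepsilon+4k(1+L)e^{-L}.$$

Its running time, number of queries, and inverse tolerance are polynomial in $d,R,B_r,k$, and $1/\varepsilon$.

The last term vanishes as $M\to\infty$ when $L\ge\log M$. Thus $\mathcal E_k$ is the exact threshold for saturated neurons. We do not determine the threshold without saturation. We also do not prove hardness for sample-based algorithms outside the SQ model.

## 5 Proof of Main Results

### 5.1 Construction of Hard Instances

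Each state has a visible sign $s$, which suggests the value $(1+s)/2$. The true value is the opposite one when a hidden integer $z$ lies in a set $G$ of even integers. Statistical queries cannot detect the parity of $z$.

To keep the norm of the neuron small, however, $G$ must have a short range, and queries can detect a dependence on whether $z$ is in that range. When $z$ falls outside it, the resulting change of value must therefore stay out of the next $k$ rewards. The Bellman equation then forces the change to be carried forward, growing by $1/\gamma$ at each step. A flag $J_t\approx0$ records that $z$ was out of range, and Lemma 5.1 shows how to carry the change.

**Signs and Flags.** By (1.2), we can choose $\kappa\in(0,1)$ and $\lambda>0$ such that, with $\beta=\gamma(1-\kappa)$ and $m_*=\lambda/(\lambda+k)$,

$$\lambda<\frac{\beta^k}{1-\beta},\qquad m_*(1-m_*)\ge\mathcal E_k-\frac\varepsilon4.\tag{5.1}$$

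The *sign chain* $(s_t,a_t)\in\{\pm1\}\times[k+1]$ consists of a sign and its age.

- If $a_t<k$, it moves to $(s_t,a_t+1)$.
- If $a_t\ge k$, it moves to $(s_t,k+1)$ with probability $\lambda/(1+\lambda)$, and to $(-s_t,1)$ otherwise.

In stationarity, the sign is uniform and independent of the age. The ages have probabilities proportional to $(1,\dots,1,\lambda)$.

**Lemma 5.1.** For every sufficiently small $\iota>0$, there are multi-affine functions $U(a;\cdot):\mathbb R^k\to\mathbb R$, for $a\in[k+1]$, with the following properties.

(i) They map $\{0,1\}^k$ into $(0,1)$, and $U(a;1,\dots,1)\to1\{a=k+1\}$ as $\iota\to0$.

(ii) Let $(J_t)$ be i.i.d. with $|J_t|\le2$ and independent of the stationary sign chain. Put $\mathbf J_t=(J_{t-1},\dots,J_{t-k})$ and $U_t=U(a_t;\mathbf J_t)$. Then

$$\mathbb E\bigl[s_tU_tJ_t-\beta s_{t+1}U_{t+1}\bigm|s_{t-k+1},\dots,s_t,\ J_{t-k+1},\dots,J_t\bigr]$$

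differs by at most $C|\mathbb EJ_0-1|$ from a function of $s_{t-k+1},\dots,s_t$ alone.

The proof is in §A.1.

**Hidden Integer.** Let $n$ be a large even integer. For $S\in\{1,2\}^n$ and $v\in\{\pm1\}^{n\times2}$, put

$$z=z_S(v)=\tfrac12\sum_{i=1}^nv_{i,S_i}\in\mathbb Z.$$

For $\nu\in(0,1/3)$, let $G$ be the set of even integers of absolute value at most $\sqrt{n\log(4/\nu)}$. For uniform $v$, the integer $z$ is even with probability $1/2$. Hoeffding's inequality gives

$$p:=\Pr(z\in G\mid z\text{ even})\ge1-\nu.$$

Let $\chi(z)=(-1)^z$ and $Af(z)=(f(z)+f(z+1))/2$. We call $f:\mathbb Z\to\mathbb R$ *oscillatory* if $\|f\|_\infty\le C$ and $\|A^jf\|_\infty\le Cne^{-cj}$ for all $j\ge1$. For such $f$ and uniform $v$,

$$\mathbb Ef(z)=A^nf(-n/2)=O(e^{-cn}).\tag{5.2}$$

**Lemma 5.2.** There is a function $W:\mathbb Z\to[-\nu,1+\nu]$ such that $\chi$, $\chi W$, and $W-2\cdot1_G$ are oscillatory.

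The proof is in §A.2.

We fix $\iota$ and then $\nu$ sufficiently small, in terms of $\gamma,k,\varepsilon$ only. By Lemma 5.1(i) and continuity, we may assume $0\le U(a;\mathbf J)\le1-\nu$ for all $\mathbf J\in\{-3\nu,1+3\nu\}^k$.

**Latent Chain.** The latent state is $(s_t,a_t,\mathbf J_t,v_t)$, and we write $z_t=z_S(v_t)$. One step consists of three operations.

1. Draw a flag $J_t\in\{-3\nu,1+3\nu\}$ with conditional mean $W(z_t)/p$.
2. Advance the sign chain independently.
3. Draw $v_{t+1}$ with density $\mu_{t+1}(z_S(v))$ relative to the uniform law, where

$$\mu_t(z)=1+(2U_t/p-1)\chi(z).$$

Given $(s_t,a_t,\mathbf J_t)$, the integer $z_t$ is thus even with probability $U_t/p$ and lies in $G$ with probability $U_t$. The triple $(s_t,a_t,\mathbf J_t)$ is itself a finite Markov chain whose kernel does not depend on $S$. We fix a stationary law for it.

**States.** Encode $(a,\mathbf J)$ injectively as a string $\operatorname{code}(a,\mathbf J)\in\{\pm1\}^{2k}$. Let $\Lambda:\{\pm1\}^n\to\{\pm1\}^{2k}$ be any function. At each step, draw a fresh uniform string $o\in\{\pm1\}^n$ and set

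$$y=\bigl(v,\ o,\ \operatorname{code}(a,\mathbf J)\odot\Lambda(o)\bigr)\in\{\pm1\}^{3n+2k}.$$

We call the last block the *tag*. Let $\Phi(y)\in\{\pm1\}^{d-1}$ list the multilinear monomials in $y$ of degrees $1,\dots,2|G|$. The observed state is the unit vector

$$x=\frac s{\sqrt2}\Bigl(1,\ \frac{\Phi(y)}{\sqrt{d-1}}\Bigr).$$

Let $\mathcal X$ be the set of all such vectors. The family is indexed by $\zeta=(S,\Lambda)$.

Given $\zeta$, the vector $x$ determines the latent state, where strings that are not codewords are decoded arbitrarily. We thus obtain a Markov kernel $\bar P$ on $\mathcal X$ with a stationary distribution $\mathcal D$.

**Neuron.** The polynomial

$$\Gamma(z)=n\Bigl(2\prod_{i\in G}(z-i)^2-1\Bigr)$$

equals $-n$ on $G$ and is at least $n$ at all other integers. Expanding $\Gamma(z_S(v))$ in multilinear monomials gives a vector $w^*$ with $w^{*\top}x=s\Gamma(z)$. By Parseval's identity, $\|w^*\|\le\sqrt{2d}\max_{|z|\le n/2}|\Gamma(z)|$. Since $|G|=O(\sqrt n)$, we obtain

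$$d,\ \|w^*\|\le\exp(C\sqrt n\log n),\qquad|w^{*\top}x|\ge n.\tag{5.3}$$

Moreover,

$$Q(x):=\psi(w^{*\top}x)=\tfrac12+s\bigl(\tfrac12-1_G(z)\bigr)+O(e^{-n}).\tag{5.4}$$

**Rewards.** Let $P=(1-\kappa)\bar P+\kappa\mathcal D$ and $\bar r=Q-\gamma PQ$. Then $\bar r$ takes values in $[-1,1]$. The process moves as follows.

- With probability $1-\kappa$, it pays $0$ and follows $\bar P$.
- With probability $\kappa$, it pays $\pm1/\kappa$ with probabilities $(1\pm\bar r(x))/2$ and restarts from an independent draw of $\mathcal D$.

Hence $\mathcal D$ is stationary, $B_r=1/\kappa$, and $\mathbb E[r\mid x]=\bar r(x)$. It follows that $Q^\pi=Q$ exactly.

### 5.2 Proofs of Theorems 4.3 and 4.4

Let $\mathbb E_\zeta$ denote expectation over a segment of the instance $\zeta$. Define the *null law*, with expectation $\mathbb E_0$, by keeping the signs and rewards of a segment and replacing $y_0,\dots,y_k$ by independent uniform strings. The law of the signs and rewards does not depend on $\zeta$, so neither does the null law. Below, $\zeta$ is uniform.

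**Lemma 5.3.** Let $F$ map segments into a Euclidean space of any dimension, with $\|F\|\le1$. Then the mean of $\|\mathbb E_\zeta F-\mathbb E_0F\|^2$ over $\zeta$ is at most $Ce^{-cn}$.

**Lemma 5.4.** Let $n$ be large. For every fixed $f:\mathcal X\to\mathbb R$, we have $\|f-Q^\pi\|_{\mathcal D}^2\ge\mathcal E_k-\varepsilon/2$ with probability at least $1-Ce^{-cn}$ over $\zeta$. If $f$ depends only on $s$, the inequality holds for every $\zeta$.

**Lemma 5.5.** Let $\rho_t^0$ solve (3.2) under the null law. There are $\alpha_0=\alpha_0(\gamma)\ge1$ and $c_1>0$ such that the following holds for $\alpha\ge\alpha_0$, large $n$, and $T=e^{c_1n}$. The function $Q(\cdot;\rho_t^0)$ depends only on $s$. Moreover, with probability at least $1-1/T$ over $\zeta$,

$$\sup_{t\le T}\mathcal W_2(\rho_t,\rho_t^0)\le C\alpha^{-1}T^{-3}.$$

These lemmas are proved in §A.3, §A.4, and §B.

*Proof of Theorem 4.3.* Take the largest even $n$ for which the first bound in (5.3) is at most $M$. Then $n\ge c(\log M/\log\log M)^2\ge\log M$ for large $M$.

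Let the oracle answer $\mathbb E_0F$ whenever this answer is within the tolerance, and $\mathbb E_\zeta F$ otherwise. Fix the randomness of the algorithm and run it on the answers $\mathbb E_0F$. Its queries and its output are then independent of $\zeta$.

By Lemma 5.3, Markov's inequality, and a union bound, all these answers are within the tolerance except with probability $CT_M^3e^{-cn}$. By Lemma 5.4, the output has the claimed error except with probability $Ce^{-cn}$. The sum of these probabilities is at most $1/T_M$ if $c_0$ is small and $M$ is large. ∎

*Proof of Theorem 4.4.* Decrease $c_0$ so that $T_M\le T$. Lemma 5.5 gives the second claim. Since $\sigma$ is Lipschitz in $\theta$, it also shows that $Q(\cdot;\rho_t)$ is uniformly within $CT^{-3}$ of a function of $s$, for all $t\le T$. The last part of Lemma 5.4 gives the first claim. ∎

### 5.3 Proof of Theorem 4.5

Let $e(w)=\mathbb E_{\mathcal D}|h_w-Q^\pi|$. The next lemma shows that stopped TD moves towards $w^*$ as long as this error exceeds $\gamma_k$.

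**Lemma 5.6.** Under Assumptions 4.1 and 4.2, every $w$ satisfies

$$\langle\mathbb EV(w;Z),\,w^*-w\rangle\ge\bigl(\gamma^k+k(1-\gamma)\bigr)\bigl(e(w)-\gamma_k\bigr)-4k(1+L)e^{-L}.$$

The proof is in §A.5.

*Proof of Theorem 4.5.* Projection does not increase the distance to $w^*$, and $\|\widehat V_i\|\le2B$. Hence

$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\eta\langle\widehat V_i,w^*-w_i\rangle+4\eta^2B^2.$$

Summing over $i$ and accounting for the estimation error gives

$$\frac1I\sum_{i<I}\langle\mathbb EV(w_i;Z),w^*-w_i\rangle\le\frac{R^2}{2\eta I}+2\eta B^2+\frac\varepsilon3\le\varepsilon.$$

Bernoulli's inequality gives $\gamma^k+k(1-\gamma)\ge1$. By Lemma 5.6, the average of $e(w_i)$ is therefore at most $\gamma_k+\varepsilon+4k(1+L)e^{-L}$.

For $h\in\{0,1\}$ and $q\in[0,1]$,

$$\bigl(\bar\gamma_k+(1-2\bar\gamma_k)h-q\bigr)^2=\bigl(|h-q|-\bar\gamma_k\bigr)^2\le\bar\gamma_k^2+(1-2\bar\gamma_k)|h-q|.$$

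Jensen's inequality and the identity $\bar\gamma_k^2+(1-2\bar\gamma_k)\gamma_k=\mathcal E_k$ give the error bound. Each iteration uses $d$ queries of tolerance $\varepsilon/(6RB\sqrt d)$. ∎

## 6 Extension to Q-Learning and Soft Q-Learning

Zhang et al. (2020) prove analogues of (1.1) for Q-learning and soft Q-learning. In their model, the reward and the next state are conditionally independent. The lower bound for the PDE holds in that model for all three algorithms.

**Corollary 6.1.** Fix $\gamma\in(0,1)$ and $\varepsilon>0$. For every large $M$ and every $\alpha\ge\alpha_0$, there is a Markov decision process with the following properties.

- It satisfies the hypotheses of Theorems 4.3 and 6.2 and Proposition 6.4 of Zhang et al. (2020).
- It has $|r|\le1$, $d\le M$, and $D_{\rm KL}(\bar\rho\,\|\,\rho_0)\le M^2$.
- Mean-field TD, Q-learning, and soft Q-learning all have error at least $\mathcal E_1-\varepsilon$ up to time $T_M$.

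*Proof.* Take $k=1$ and a member for which Theorem 4.4 holds. The PDE depends on the reward only through $\bar r(x)$, so we may pay this amount deterministically.

View the process as a decision process with one action. The maximum and the softmax are then the identity, and the three PDEs coincide. The exploration assumptions of Zhang et al. (2020) hold with their constant $\kappa$ equal to $1-\gamma$. By (3.1), $Q^\pi$ lies in their function class, so it is the projected fixed point. Finally, $\bar\rho$ has a positive density and finite $\chi^2$ divergence from $\rho_0$. ∎

## References

- Agazzi, A. and Lu, J. (2021). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *MSML*. arXiv:1905.10917.
- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
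- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Cai, Q., Yang, Z., Lee, J. D. and Wang, Z. (2019). Neural temporal-difference learning converges to global optima. *NeurIPS*.
- Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*.
- Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.
- Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- Diakonikolas, I. and Kane, D. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.
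- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.
- Li, S., Zhang, D., Zou, D. and Zhang, W. (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*. arXiv:2201.09818.
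- Rohatgi, D. and Foster, D. J. (2025). Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- Settai, H., Kozuno, T. and Ito, S. (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.
- Zhang, Y., Cai, Q., Yang, Z., Chen, Y. and Wang, Z. (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. *NeurIPS*. arXiv:2006.04761.

## A Proofs for §5

### A.1 Proof of Lemma 5.1

We define numbers $u_a(j)$ for $a\in[k+1]$ and $j\in\{0,\dots,k,\infty\}$, with the convention $\infty+1=\infty$. The index $j$ will be the time since the last zero flag. Set

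$$u_a(0)=0,\qquad u_1(\infty)=\iota,\qquad u_{k+1}(\infty)=1-\iota,\qquad u_1(j)=u_*\quad(j\in[k]).$$

The remaining entries are given by

$$\beta u_{a+1}(j+1)=u_a(j)+\iota\qquad(a<k,\ j\in\{0,\dots,k-1,\infty\}),\tag{A.1}$$

$$\beta\lambda u_{k+1}(j+1)=\lambda u_{k+1}(j)+u_k(j)+\iota\qquad(0\le j<k).\tag{A.2}$$

The entry $u_k(\infty)$ does not involve $u_*$, so we may define $u_*$ by

$$\beta u_*=u_k(\infty)+\lambda(1-\beta)(1-\iota)+(1+\beta)\iota.\tag{A.3}$$

For $\mathbf J\in\{0,1\}^k$, let $U(a;\mathbf J)=u_a(j)$, where $j$ is the position of the first zero of $\mathbf J$, or $\infty$ if there is none. Extend $U(a;\cdot)$ multi-affinely to $\mathbb R^k$.

**Proof of (i).** All entries with $j\ne0$ are positive. As $\iota\to0$, for $a\le j\le k$ we have

$$u_a(j)\to\lambda(1-\beta)\beta^{-a},$$

which is less than $1$ by (5.1). Every other entry tends to $0$, except $u_{k+1}(\infty)=1-\iota$.

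**Proof of (ii).** Every run of equal signs has length at least $k$. Conditioning on $s_{t-k+1},\dots,s_t$ is therefore the same as conditioning on $s_t$ and $\min\{a_t,k\}$.

The only relevant flag that is not conditioned on is $J_{t-k}$. By multi-affinity, averaging over it replaces it by its mean. Replacing it by $1$ instead costs at most $C|\mathbb EJ_0-1|$. What remains is multi-affine in $J_t,\dots,J_{t-k+1}$, so it suffices to show that it is constant on $\{0,1\}^k$.

At such a point, let $j\in\{0,\dots,k-1,\infty\}$ be the least lag with $J_{t-j}=0$. Then $U_tJ_t=u_{a_t}(j)$ and $U_{t+1}=u_{a_{t+1}}(j+1)$.

If $a_t<k$, the expression equals $-s_t\iota$ by (A.1). Given $a_t\ge k$, the ages $k$ and $k+1$ have odds $1:\lambda$. The expression is then

$$\frac{s_t}{1+\lambda}\Bigl[u_k(j)+\lambda u_{k+1}(j)-\beta\lambda u_{k+1}(j+1)+\beta u_1(j+1)\Bigr].$$

The bracket equals $\beta u_*-\iota$, by (A.2) for finite $j$ and by (A.3) for $j=\infty$. ∎

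### A.2 Proof of Lemma 5.2

We smooth $2\cdot1_G$ with a de la Vallée Poussin kernel. For $0<b\le\pi/2$, consider the Fejér kernel

$$\mathsf F_b(z)=\frac{1-\cos bz}{\pi bz^2},\qquad\mathsf F_b(0)=\frac b{2\pi}.$$

It is nonnegative on $\mathbb Z$, and its Fourier transform on $[-\pi,\pi]$ is $(1-|\omega|/b)_+$. In particular, $\mathsf F_b*(1+\chi)=1$. Since $0\le2\cdot1_G\le1+\chi$, the function $\mathsf F_b*(2\cdot1_G)$ takes values in $[0,1]$.

Let $b=\pi\nu/(2(1+\nu))$ and define

$$W=\bigl((1+\nu)\mathsf F_{\pi/2}-\nu\mathsf F_b\bigr)*(2\cdot1_G).$$

Then $-\nu\le W\le1+\nu$. The transform of the kernel equals $1$ on $[-b,b]$ and $0$ for $|\omega|\ge\pi/2$. Hence the transforms of $W-2\cdot1_G$ and $\chi W$ vanish on $[-b,b]$. They are also bounded by $C|G|$.

The operator $A$ multiplies a transform by a factor of modulus $\cos(\omega/2)$. Fourier inversion gives $\|A^jf\|_\infty\le C|G|\cos^j(b/2)$ for both functions. Finally, $A\chi=0$. ∎

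### A.3 Proof of Lemma 5.3

**Step 1: Removing the tags.** Let $\mathbb E_S$ denote expectation over a segment whose tags have been replaced by independent uniform strings. Fix $S$ and put $F'=F-\mathbb E_SF$. Draw $\Lambda$, and then draw two independent segments $Z,Z'$. We have

$$\mathbb E_\Lambda\|\mathbb E_{(S,\Lambda)}F-\mathbb E_SF\|^2=\mathbb E\langle F'(Z),F'(Z')\rangle\le C2^{-n}.\tag{A.4}$$

Indeed, the latent trajectories and the rewards are independent of $\Lambda$ and of the $2k+2$ strings $o$. These strings are distinct except with probability $C2^{-n}$. When they are distinct, the tags are independent and uniform. With independent uniform tags, the inner product has mean zero.

It remains to compare $\mathbb E_S$ with $\mathbb E_0$. We may average $F$ over the strings $o$ and the tags. Only the signs, the rewards, and $v_0,\dots,v_k$ are then left.

**Step 2: Oscillatory products are invisible.** Consider a product

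$$D_S=\prod_tf_t(z_S(v_t)),$$

where all $f_t$ are bounded by $C$ and at least one is oscillatory. Let the $v_t$ be independent and uniform.

If $S$ and $S'$ differ in $j$ places, then $z_S$ uses $j$ bits that $z_{S'}$ does not use. Averaging the oscillatory factor over these bits gives $|\mathbb ED_SD_{S'}|\le Cne^{-cj}$. Each absolute row sum of the Gram matrix of $(D_S)$ is thus at most

$$Cn(1+e^{-c})^n\le C2^ne^{-c'n}$$

for some $c'>0$. This also bounds the operator norm of the Gram matrix. Applying the bound to each coordinate of $F$, as in the correlation argument of Blum et al. (1994), gives

$$2^{-n}\sum_S\|\mathbb E[D_SF]\|^2\le Ce^{-cn}\,\mathbb E\|F\|^2.\tag{A.5}$$

We take densities with respect to the uniform law on the $v_t$ and the counting measure on signs and rewards. Write $f\approx f'$ if, for each value of the signs and rewards, $f-f'$ is a sum of $O(1)$ products as above plus a uniform error $O(e^{-cn})$. By (A.5), it suffices to prove that the density of a segment is $\approx$ its null density.

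**Step 3: Pieces without restarts.** Define a *reference process* as follows. The sign chain is stationary. The $v_t$ are i.i.d. uniform and independent of it. Each $J_t$ is drawn from $z_t$ as in the latent chain. These flags are i.i.d., and (5.2) shows that their mean is $1+O(e^{-cn})$.

Now run the stationary latent chain from time $-k$. Given the past and the sign chain, each new flag has mean $\mathbb E[\mu_t(z)W(z)]/p$, where $v$ is uniform. By (5.2), this is also $1+O(e^{-cn})$. A flag takes only two values, so its mean determines its law. Hence

$$\text{the law of }(s_0,a_0,\mathbf J_0)\text{ is within }O(e^{-cn})\text{ in total variation of its reference law.}\tag{A.6}$$

Let $i\le k$, and let $\mathsf p$ be the density of $(s_t,v_t)_{0\le t\le i}$ in the stationary latent chain. Sum over the $O(1)$ possible ages and flags. In each term the $U_t$ are constants, and the dependence on $v_0,\dots,v_i$ is through

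$$\prod_{t=0}^i\mu_t(z_t)\Pr(J_t\mid z_t).$$

The function $\Pr(J_t\mid z)$ is affine in $W(z)$. Therefore $(\mu_t-1)\Pr(J_t\mid\cdot)$ is a combination of $\chi$ and $\chi W$, and is oscillatory. We may thus delete the factors $\mu_t$ one at a time. By (A.6), what remains is the reference process up to $O(e^{-cn})$. Hence $\mathsf p\approx\Pr(s_0,\dots,s_i)$.

**Step 4: Pieces weighted by the reward.** Let $i\le k-1$. Let $\mathsf p^r$ be the density of the same variables under the signed measure obtained by weighting with $\bar r(x_i)$. By (5.4),

$$\bar r(x_i)=\mathbb E\bigl[H_i-s_i1_G(z_i)+\beta s_{i+1}U_{i+1}\bigm|x_i\bigr]+O(e^{-n}).$$

Here the expectation is under $\bar P$, and $H_i$ is a constant plus $(s_i-\beta s_{i+1})/2$.

For the first and third terms, delete all factors $\mu_t$ as in Step 3. For the second term, delete them for $t<i$. Its factor at time $i$ is

$$\mu_i(z)1_G(z)=2U_i1_G(z)/p.$$

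By Lemma 5.2, this differs by an oscillatory function from $U_iW(z)/p=U_i\mathbb E[J_i\mid z]$. Consequently,

$$\mathsf p^r\approx\Pr(s_0,\dots,s_i)\ \mathbb E^{\rm ref}\bigl[H_i-s_iU_iJ_i+\beta s_{i+1}U_{i+1}\bigm|s_0,\dots,s_i,\ v_0,\dots,v_i\bigr].$$

Condition further on the signs and flags at times $i-k+1,\dots,i$. These times include $0,\dots,i$, because $i\le k-1$. Given these signs and flags, $v_0,\dots,v_i$ are independent of the integrand. Lemma 5.1(ii) now shows that $\mathsf p^r$ is $\approx$ a function of the signs alone.

**Step 5: Segments.** The restart times are independent of the states, and they are the times of the nonzero rewards. Given them, a segment is a concatenation of independent stationary pieces.

A piece that ends in a restart has at most $k$ states. Together with its reward, it has density $(\mathsf p\pm\mathsf p^r)/2$. The last piece has density $\mathsf p$. Different pieces involve different $v_t$, so multiplying their densities preserves the relation $\approx$.

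The density of a segment is therefore $\approx$ a function of its signs and rewards. Integrating over the $v_t$ and using (5.2) shows that this function is within $O(e^{-cn})$ of the null density. Together with (A.4) and (A.5), this proves the lemma. ∎

### A.4 Proof of Lemma 5.4

Clipping $f$ to $[0,1]$ does not increase its error, so assume $0\le f\le1$. Let $Y=(1-s\chi(z))/2$. By (5.4), $Q^\pi=Y+O(e^{-n})$ unless $z$ is even and outside $G$. That event has probability at most $1-p\le\nu$. Hence

$$\|f-Q^\pi\|_{\mathcal D}^2\ge\mathbb E_\zeta(f-Y)^2-\nu-O(e^{-n}).$$

Given $s$, the integer $z$ is even with probability $m_s=\mathbb E[U_0\mid s_0=s]/p$. By (A.6) and multi-affinity,

$$m_s=\mathbb E\,U(a_0;1,\dots,1)/p+O(e^{-cn}).$$

By Lemma 5.1(i), this is arbitrarily close to $m_*$ when $\iota,\nu$ are small and $n$ is large. By (5.1), we may therefore assume

$$m_s(1-m_s)-\nu\ge\mathcal E_k-\varepsilon/3.$$

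If $f$ depends only on $s$, the claim follows because $Y$ has conditional variance $m_s(1-m_s)$ given $s$.

For general $f$, apply (A.4) to $(f-Y)^2$ for each fixed $S$. This lets us replace $\mathbb E_\zeta$ by $\mathbb E_S$. With $(s,y)$ uniform,

$$\mathbb E_S(f-Y)^2=\mathbb E\Bigl[(1+\chi(z))\,m_s\bigl(f-\tfrac{1-s}2\bigr)^2+(1-\chi(z))(1-m_s)\bigl(f-\tfrac{1+s}2\bigr)^2\Bigr].$$

The terms without $\chi$ sum to at least $m_s(1-m_s)$ at every point. By (A.5), the contribution of the terms with $\chi$ has mean square at most $Ce^{-cn}$ over $S$. Markov's inequality completes the proof. ∎

### A.5 Proof of Lemma 5.6

Write $s_j=2h_j-1$, $Q_j=Q^\pi(x_j)$, and $e_j=|Q_j-h_j|$. Define

$$\ell_0=-s_0\sum_{j<\tau}\gamma^j\bigl(r_j-(1-\gamma)h_0\bigr),\qquad\ell_j=-s_j\bigl(r_j-(1-\gamma)h_j\bigr)\quad(0<j<k).$$

Let $\mathsf c_0=k$, and let $\mathsf c_j=\gamma^kj\,1\{\tau>j\}$ for $0<j<k$. Then

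$$\langle V(w;Z),w^*-w\rangle=\sum_{j<k}\mathsf c_j\ell_j(1-\omega_j),\qquad\omega_j=\frac{1+s_jw^{*\top}x_j}{1+|w^\top x_j|}.\tag{A.7}$$

Let $\bar\ell_j$ be the conditional mean of $\ell_j$ given the segment up to $x_j$. Note that $\mathsf c_j$ and $\omega_j$ are determined by that part of the segment. Also, $-s_j(q-h_j)=|q-h_j|$ for $q\in[0,1]$. The Bellman equation and optional stopping give

$$\bar\ell_0=e_0-\mathbb E\bigl[\gamma^\tau|Q_\tau-h_0|\bigm|x_0\bigr],\qquad\bar\ell_j=e_j-\gamma\,\mathbb E\bigl[|Q_{j+1}-h_j|\bigm|x_j\bigr]\quad(j>0).\tag{A.8}$$

**Main term.** For $j\in[k]$, let

$$\mathcal A_j=\{h_0\ne h_1=\dots=h_j\},\qquad b_j=\mathbb E[1-e_j;\mathcal A_j].$$

For $j<k$, we have $\mathcal A_j=\{\tau>j\}$.

Extend the stationary chain to negative times and shift time $j$ to time $0$. Then $\mathcal A_j$ becomes the event that the current run of equal predictions has lasted exactly $j$ steps. These events are disjoint, so

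$$\sum_{j=1}^k\Pr(\mathcal A_j)\le1,\qquad\sum_{j=1}^kb_j\le1-e(w).\tag{A.9}$$

Similarly, let $\mathcal R_j$ be the event that $h_0$ first recurs at time $j$. After the shift, it says that the current prediction last occurred $j$ steps ago. These events are also disjoint, so $\sum_j\mathbb E[e_j;\mathcal R_j]\le e(w)$.

The events $\mathcal R_1,\dots,\mathcal R_k,\mathcal A_k$ form a partition. On $\mathcal R_j$ we have $|Q_\tau-h_0|=e_j$. On $\mathcal A_k$ we have $|Q_\tau-h_0|=1-e_k$. Therefore

$$\mathbb E\ell_0\ge(1-\gamma)e(w)-\gamma^kb_k.$$

For $0<j<k$, we have $\mathcal A_{j+1}\subseteq\mathcal A_j$, and $h_{j+1}=h_j$ on $\mathcal A_{j+1}$. By (A.8),

$$\mathbb E[\ell_j;\mathcal A_j]\ge\mathbb E\bigl[1-|Q_{j+1}-h_j|;\mathcal A_j\bigr]-b_j\ge b_{j+1}-b_j.$$

Summation by parts gives $\sum_{j=1}^{k-1}j(b_{j+1}-b_j)=kb_k-\sum_{j=1}^kb_j$. Combining these bounds with (A.9), we obtain

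$$\mathbb E\sum_{j<k}\mathsf c_j\ell_j\ge k(1-\gamma)e(w)-\gamma^k\bigl(1-e(w)\bigr)=\bigl(\gamma^k+k(1-\gamma)\bigr)\bigl(e(w)-\gamma_k\bigr).\tag{A.10}$$

**Remainder.** Let $t=|w^{*\top}x_j|\ge L\ge1$. By (A.8), $e_j-1\le\bar\ell_j\le e_j$. There are two cases.

- If $s_jw^{*\top}x_j>0$, then $0\le\omega_j\le1+t$ and $\bar\ell_j\le\psi(-t)$.
- Otherwise, $-t\le\omega_j\le0$ and $\bar\ell_j\ge-\psi(-t)$.

In both cases,

$$\omega_j\bar\ell_j\le(1+t)\psi(-t)\le2(1+L)e^{-L}.$$

By (A.9), $\sum_j\mathbb E\mathsf c_j\le2k$. Substituting these bounds and (A.10) into (A.7) proves the lemma. ∎

## B Stability of Mean-Field Limit

This section proves Lemma 5.5. Let $\theta_t$ be the particle under the instance $\zeta$, and let $\vartheta_t$ be the particle under the null law. Both start from the same $\theta_0\sim\rho_0$. Write $q_t=Q(\cdot;\rho_t^0)$.

### B.1 Null Dynamics

**Lemma B.1.** There is $\alpha_0=\alpha_0(\gamma)\ge1$ such that the following holds for $\alpha\ge\alpha_0$. The function $q_t$ depends only on $s$, and $|q_t|\le C$. Moreover, $\bar\delta_t(s)=\mathbb E_0[\delta(Z;q_t)\mid s_0=s]$ satisfies $\|\bar\delta_t\|\le Ce^{-ct}$.

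*Proof.* Multiplying $y$ coordinatewise by a fixed string acts on $x$ as a diagonal orthogonal matrix. Applied to all states, this matrix preserves the null law. Applied to $w$, it preserves $\rho_0$. By uniqueness of the solution, $q_t$ is invariant under these maps, so it depends only on $s$.

The problem now has two effective states, and we follow the lazy training argument of Agazzi and Lu (2021). View $q_t$ and $\bar\delta_t$ as vectors in $\mathbb R^2$. Then

$$\bar\delta_t=\Sigma q_t-\bar R,\qquad\Sigma=I-\gamma^k\Pi.$$

Here $\Pi$ is the transition matrix from $s_0$ to $s_k$, and $\bar R(s)$ is the mean $k$-step return given $s_0=s$. The Bellman equation gives $|\bar R(s)|\le1$. Both signs are uniform, so $\Pi$ is a doubly stochastic $2\times2$ matrix and hence symmetric. The eigenvalues of $\Sigma$ thus lie in $[1-\gamma,2]$.

Let $\bar\sigma_s(\theta)$ be the average of $\sigma(x;\theta)$ over uniform $y$. Define

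$$K_t(s,s')=\mathbb E_{\rho_0}\langle\nabla\bar\sigma_s(\vartheta_t),\nabla\bar\sigma_{s'}(\vartheta_t)\rangle.$$

The dynamics gives

$$\dot\vartheta_t=-\frac1{2\alpha}\sum_s\bar\delta_t(s)\nabla\bar\sigma_s(\vartheta_t),\qquad\frac{\mathrm d}{\mathrm dt}\bigl(\bar\delta_t^\top\Sigma^{-1}\bar\delta_t\bigr)=-\bar\delta_t^\top K_t\bar\delta_t.\tag{B.1}$$

To bound $K_0$ from below, consider two vector fields. The first is the unit vector in the direction of $b$. The second is $\operatorname{sign}(b)$ times the unit vector in the direction of $w_1$. They are orthonormal in $L^2(\rho_0)$. Their inner products with $\nabla\bar\sigma_s$ are

$$\mathbb E\tanh'(\xi)\qquad\text{and}\qquad\sqrt2\,s\,\mathbb E|\tanh\xi|\ \mathbb E\operatorname{sigmoid}'(\xi).$$

Bessel's inequality gives $K_0\succeq2\lambda_0I$ for an absolute constant $\lambda_0>0$.

As long as $K_t\succeq\lambda_0I$, equation (B.1) and $q_0=0$ imply $\|\bar\delta_t\|\le Ce^{-ct}$. Every particle then moves by at most $C/\alpha$, so $\|K_t-K_0\|\le C/\alpha$. These constants depend only on $\gamma$. For $\alpha\ge2C/\lambda_0$, continuity shows that $K_t\succeq\lambda_0I$ for all $t$. Finally, $q_t=\Sigma^{-1}(\bar\delta_t+\bar R)$ is bounded. ∎

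### B.2 Proof of Lemma 5.5

**The perturbation is small along the null dynamics.** Define

$$F_t(\theta)=(\mathbb E_\zeta-\mathbb E_0)\bigl[\delta(Z;q_t)\nabla\sigma(x_0;\theta)\bigr],\qquad N_t=\|F_t(\vartheta_t)\|+\|\nabla F_t(\vartheta_t)\|.$$

The function $F_t$ and its first two derivatives are bounded by $C$.

For fixed $t$ and $\theta_0$, neither $q_t$ nor $\vartheta_t$ depends on $\zeta$. Lemma 5.3 therefore bounds the mean of $N_t^2$ over $\zeta$ by $Ce^{-cn}$. Choose $c_1$ so that this is at most $T^{-22}$ for large $n$. By Markov's inequality, with probability at least $1-1/T$,

$$\int_0^T\mathbb E_{\rho_0}N_t^2\,\mathrm dt\le T^{-20}.$$

Fix such a $\zeta$. Call $\theta_0$ *good* if $\int_0^TN_t^2\,\mathrm dt\le T^{-10}$. The other initial points have $\rho_0$-measure at most $T^{-10}$.

Put

$$\Delta_t=\alpha(\theta_t-\vartheta_t),\qquad Y_t=\|\Delta_t\|_{L^2(\rho_0)},\qquad f_t=Q(\cdot;\rho_t)-q_t.$$

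Both $Y_t$ and $\sup_{\rm good}\|\Delta_t\|$ are continuous in $t$, because the velocities are bounded. Let $t_*$ be the first time at which either of them reaches $T^{-2}$, or $T$ if that is earlier.

For $t\le t_*$, Taylor's theorem gives

$$\|F_t(\theta_t)\|\le N_t+CT^{-4}\qquad\text{for good }\theta_0.\tag{B.2}$$

Let $\phi_t=\|F_t(\theta_t)\|_{L^2(\rho_0)}$. The other initial points contribute at most $CT^{-5}$ to $\phi_t$. It follows that

$$\int_0^{t_*}\phi_t\,\mathrm dt\le CT^{-3}.$$

**One-point monotonicity.** Subtracting the two particle equations gives

$$\begin{aligned}\dot\Delta_t={}&-\mathbb E_\zeta\bigl[(f_t(x_0)-\gamma^kf_t(x_k))\nabla\sigma(x_0;\theta_t)\bigr]-F_t(\theta_t)\\&-\mathbb E_0\bigl[\bar\delta_t(s_0)\bigl(\nabla\sigma(x_0;\theta_t)-\nabla\sigma(x_0;\vartheta_t)\bigr)\bigr].\end{aligned}\tag{B.3}$$

By Lemma B.1, the last term has norm at most $Ce^{-ct}\|\Delta_t\|$. By Taylor's theorem and $\alpha\ge1$, uniformly in $x$,

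$$\mathbb E_{\rho_0}\langle\Delta_t,\nabla\sigma(x;\theta_t)\rangle=f_t(x)+O(Y_t^2).$$

Both $x_0$ and $x_k$ have law $\mathcal D$, so the Cauchy–Schwarz inequality gives

$$\mathbb E_\zeta\bigl[(f_t(x_0)-\gamma^kf_t(x_k))f_t(x_0)\bigr]\ge(1-\gamma)\|f_t\|_{\mathcal D}^2.$$

Take the inner product of (B.3) with $\Delta_t$ in $L^2(\rho_0)$. For $t\le t_*$, we obtain

$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm dt}Y_t^2&\le-(1-\gamma)\|f_t\|_{\mathcal D}^2+C\|f_t\|_{\mathcal D}Y_t^2+\phi_tY_t+Ce^{-ct}Y_t^2\\&\le-\frac{1-\gamma}2\|f_t\|_{\mathcal D}^2+\phi_tY_t+C(T^{-4}+e^{-ct})Y_t^2.\end{aligned}$$

The coefficient of $Y_t^2$ has integral $O(1)$ on $[0,T]$. Gronwall's inequality gives $Y_t\le CT^{-3}$. Integrating the same inequality then gives

$$\int_0^{t_*}\|f_t\|_{\mathcal D}^2\,\mathrm dt\le CT^{-6},\qquad\text{and hence}\qquad\int_0^{t_*}\|f_t\|_{\mathcal D}\,\mathrm dt\le CT^{-5/2}.$$

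**Individual particles.** For good $\theta_0$, equations (B.2) and (B.3) give

$$\|\dot\Delta_t\|\le C\|f_t\|_{\mathcal D}+N_t+CT^{-4}+Ce^{-ct}\|\Delta_t\|.$$

Since $\int_0^TN_t\,\mathrm dt\le T^{-9/2}$, Gronwall's inequality yields $\|\Delta_t\|\le CT^{-5/2}$.

For large $n$, both $Y_t$ and $\sup_{\rm good}\|\Delta_t\|$ thus stay strictly below $T^{-2}$. Hence $t_*=T$. Finally, $\mathcal W_2(\rho_t,\rho_t^0)\le Y_t/\alpha\le C\alpha^{-1}T^{-3}$ for all $t\le T$. ∎
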